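\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Lap}{\mathcal L}

\title{Exact Semiglobal Input-Delay Tolerance Without Exponential Stability for Energy-Based Control of Analytic Nonlinear Systems and Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth globally stabilizing feedback is known to tolerate small input delays semiglobally if the delay-free loop is locally exponentially stable. This paper shows that, for real-analytic input-affine plants, a dissipation inequality can take the place of exponential stability. In particular, a globally stabilizing damping law, or optimal regulator with quadratic control cost, keeps exact convergence and Lyapunov stability if it comes from a proper positive definite $C^3$ storage or value function. The delays may be unknown, different in each channel and arbitrarily fast varying, and their bound depends on the initial radius. A tolerant controller also exists whenever a $C^3$ or semiconcave Lyapunov function can be made to pay for the squared input. For networks of analytic, possibly underactuated nodes of mechanical type, a distributed algorithm is shown to reach the optimizer exactly when the local Hessians are bounded and the total cost is proper, satisfies the Polyak--{\L}ojasiewicz condition and has a unique minimizer. The existence result is sharp in two respects. If the square is replaced by any higher power, or analyticity by $C^\infty$ smoothness, there are smoothly stabilizable plants for which no deterministic causal controller converges under all small time-varying delays.
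\end{abstract}

\section{Introduction}
Distributed optimization algorithms are increasingly used as feedback laws for physical systems, whose actuators respond with some delay. The usual practice is to design for zero delay and then argue that a small delay is harmless. Xu, Liu, Ge, Wang and He \cite{Xu} formalized the desired conclusion as input-delay tolerant semiglobal convergence (IDTSC): one controller should converge to the optimizer from any given ball, provided that the delay is small enough for that ball. For fully actuated nodes and a constant delay they establish a practical version, with convergence to a neighborhood. They leave time-varying delays open.

Practical convergence under small delays is a general robustness phenomenon \cite{Teel}. Exact convergence is more delicate. The theorem of Wang and Lin \cite{WangLin}, on which \cite{Xu} builds, obtains it from global asymptotic stability together with \emph{local exponential stability}. Other exact results use homogeneity \cite{Efimov}, predictors that know the delay \cite{BK,YuLin}, or a strict Lyapunov function whose decay is assumed to dominate the squared time derivative of the feedback \cite{MMD}.

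These hypotheses leave out many energy-based designs. Damping control \cite{JQ} usually proves convergence through LaSalle's principle, and it applies to plants with undamped modes that the linearization cannot control. No smooth feedback stabilizes such a plant exponentially. Optimal regulators have gain and disk margins without any exponential rate \cite{MA,SJK}, but a delay falls outside these margins, because its phase lag is unbounded at high frequency. Two questions therefore arise. Do such controllers have a delay margin? And does every smoothly stabilizable plant admit \emph{some} controller that has one?

This paper answers the first question positively for analytic plants with sufficiently smooth storage functions, and the second negatively for time-varying delays. All plants are input-affine. The contributions are the following.
\begin{enumerate}
\item For analytic plants, the conclusion of LaSalle's principle survives small measurable input delays for two broad classes of dissipative controllers, with no change to the controller (Theorem~\ref{T1}). They include damping laws and optimal regulators that have proper $C^3$ storage or value functions.
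\item An analytic plant admits an exactly tolerant controller if a proper positive definite $C^3$ function can be made to satisfy $\dot V\le-c|u|^2$ and a detectability condition holds. A version with semiconcave $V$ covers some plants that have no continuous static stabilizer (Theorem~\ref{T2}).
\item Exact IDTSC under time-varying delays is obtained for distributed nonconvex optimization over analytic nodes of mechanical type (Theorem~\ref{T3}). The nodes need not be fully actuated or exponentially stabilizable by smooth feedback. The local Hessians are bounded, and the proper total cost has a single critical point.
\item In the $C^3$ result of item 2, neither the exponent $2$ can be increased nor analyticity relaxed to smoothness, even if all deterministic causal controllers are allowed (Theorem~\ref{T4}). The first counterexample is polynomial and needs only smooth, arbitrarily small and arbitrarily slow delays.
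\end{enumerate}

The mechanism is that the Lie derivatives of an analytic output generate an ascending chain of ideals, which must stop. The output then cannot oscillate arbitrarily fast relative to its own size, however small it is. This Noetherian argument is known from observability theory \cite{GK} and from bounds on oscillation \cite{NY}. The high-gain form used below comes from observer design \cite{GK}, the use of iterated Lie derivatives to strengthen a Lyapunov function from \cite{MN}, and the final delay estimate is of the type in \cite{MMD}. What is new, to my knowledge, is that analyticity forces the kind of domination assumed in \cite{MMD}, together with the resulting tolerance theorems and their sharpness.

Section 2 states the problem and two lemmas. Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

\section{Problem Formulation And Preliminary}

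\subsection{Notations and Definitions}
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm on the time interval under discussion. The Lie derivative of $a$ along $X$ is $L_Xa$. For a matrix field $g$, $L_gV$ is the row vector $\nabla V^Tg$. \emph{Proper} means radially unbounded, and \emph{analytic} means real analytic. A solution is \emph{complete} if it is defined on all of $\R$. A function $V$ is \emph{locally semiconcave} if on each ball $V-C|x|^2$ is concave for some $C$. The letter $C$ denotes constants that may depend on a compact set under discussion, but never on the delays or the particular solution.

\begin{definition}[Energy certificate]\label{D1}
Consider $\dot x=f(x)+g(x)u$. A proper positive definite $C^3$ function $V$ is an energy certificate of order $p$ if:
\begin{enumerate}
\item[(E1)] for each compact $\Omega$ there is $c>0$ such that every $x\in\Omega$ admits an input value $u$ with $L_fV(x)+L_gV(x)u\le-c|u|^p$;
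\item[(E2)] the only bounded complete solution of $\dot x=f(x)$ on which $L_fV$ and $L_gV$ vanish is $x\equiv0$.
\end{enumerate}
\end{definition}

No continuity of $u$ in $x$ is required in (E1).

\subsection{Communication graph}
In the network problem, $n\ge2$ nodes communicate over a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. The Kronecker product of its Laplacian with $I_m$ is denoted by $\Lap$, and $\lambda_2$ is the least positive eigenvalue of $\Lap$.

\subsection{Problem Description}
The plant is
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u^d(t),\qquad u^d_l(t)=u_l(t-d_l(t)),\quad l=1,\dots,n_u,
\end{equation}
where $x\in\R^{n_x}$ and the delays $d_l:[0,\infty)\to[0,\bar d]$ are arbitrary Borel functions. This includes sample-and-hold implementation with any schedule whose steps are at most $\bar d$. The \emph{history} is the restriction of the command $u$ to $[-\bar d,0)$, and is any bounded Borel function.

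\begin{assumption}\label{A1}
The maps $f$ and $g$ are analytic on $\R^{n_x}$.
\end{assumption}

Consider a controller $\dot z=q(x,z)$, $u=k(x,z)$, with $q$ locally Lipschitz and $k\in C^1$. The state $z$ may be absent. With $\chi=(x,z)$, $F=(f+gk,\,q)$ and $G=(g,\,0)$, the loop is
\begin{equation}\label{loop}
\dot\chi=F(\chi)+G(\chi)w,\qquad w=u^d-u .
\end{equation}
Picard iteration gives a unique solution, which continues as long as it is bounded. Initial data have \emph{radius} $r$ if $|\chi(0)|\le r$ and the history is bounded by $r$.

\begin{definition}[Exact IDTSC]\label{D2}
The loop has exact IDTSC at an equilibrium $\chi^*$, with equilibrium command $u^*$, if for every $r>0$ there is $\bar d>0$ such that, for all delays bounded by $\bar d$:
\begin{enumerate}
\item \emph{Semiglobal attractivity:} every solution with data of radius $r$ exists for all $t\ge0$ and tends to $\chi^*$.
\item \emph{Local stability:} $\sup_{t\ge0}|\chi(t)-\chi^*|\to0$, uniformly in the delays, as $\chi(0)\to\chi^*$ and the history tends uniformly to $u^*$.
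\end{enumerate}
\end{definition}

This is the notion of \cite{Xu}, extended to dynamic controllers and time-varying delays. For a sampled-data controller it is read with $\chi=x$.

In the network problem, \eqref{plant} consists of nodes
\begin{equation}\label{nodes}
\dot x_i=f_i(x_i)+g_i(x_i)u_i^d,\qquad y_i=h_i(x_i),\qquad u_i,y_i\in\R^m .
\end{equation}
Node $i$ knows a cost $\phi_i:\R^m\to\R$. All outputs must agree on a minimizer of $\Phi=\sum_i\phi_i$.

\begin{assumption}[Nodes of mechanical type]\label{A2}
The maps $f_i,g_i,h_i$ are analytic and $L_{g_i}h_i=0$, so that $\dot y_i=v_i:=L_{f_i}h_i$. There is a $C^1$ energy $E_i\ge0$ such that:
\begin{enumerate}
\item[(a)] $L_{f_i}E_i\le0$, $L_{g_i}E_i=v_i^T$, and $E_i+|h_i|^2$ is proper;
\item[(b)] for each $y\in\R^m$, exactly one state $\bar x_i(y)$ has $h_i=y$ and $E_i=0$;
\item[(c)] every bounded complete motion with constant input and constant output has $u_i=0$ and $E_i=0$.
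\end{enumerate}
\end{assumption}

\begin{assumption}\label{A3}
Each $\phi_i$ is $C^2$ with Hessian bounded in operator norm by $L_\phi$, and $\Phi$ is proper.
\end{assumption}

The costs need not be convex or analytic.

\subsection{Preliminary lemmas}

\begin{lemma}\label{L1}
Let $X$ be an analytic vector field and $h$ an analytic scalar function on a Euclidean space. Put $h^{[j]}=L_X^jh$. For each compact $K$ there are $N\ge1$ and $C$ such that $|h^{[N]}|\le C\sum_{j<N}|h^{[j]}|$ on $K$.
\end{lemma}

\begin{proof}
The ring of analytic germs at a point is Noetherian \cite{Ruiz}. Each point therefore has an open neighborhood on which $h^{[N_0]}=\sum_{j<N_0}c_jh^{[j]}$, for some $N_0\ge1$ and analytic $c_j$. Applying $L_X$ repeatedly shows that every $h^{[N]}$ with $N\ge N_0$ is such a combination of $h^{[0]},\dots,h^{[N_0-1]}$ on the same neighborhood. Cover $K$ by finitely many closed balls inside these neighborhoods and take the largest $N_0$.
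\end{proof}

Let $V(\chi)$ be a proper $C^1$ function with $S:=-L_FV\ge0$. A function $a(\chi)$ is \emph{dissipated} if $|a|^2\le CS$ on each compact set. A dissipated scalar function is \emph{tame} if $a=h\circ\Psi$, where $h$ is analytic, $\Psi$ is a $C^1$ map into a Euclidean space, and $L_F\Psi-X\circ\Psi$ is dissipated for some analytic vector field $X$.

\begin{lemma}\label{L2}
Let $a$ be tame and $\Omega$ compact. There is a $C^1$ function $U\ge0$, vanishing at all equilibria of $F$ in $\Omega$, such that
\begin{equation}\label{U}
\nabla U^T(F+Gw)\le-|L_Fa|^2+C(S+|w|^2)\qquad\text{on }\Omega,\text{ for all }w.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L1} on $\Psi(\Omega)$. Put $Y_j=h^{[j]}\circ\Psi$ and $Y=(Y_0,\dots,Y_{N-1})$. Differentiation along $F+Gw$ gives, on $\Omega$,
\begin{equation}\label{chain}
|\dot Y_j-Y_{j+1}|\le C(\sqrt S+|w|)\ \ (j<N),\qquad |Y_0|\le C\sqrt S,\qquad |Y_N|\le C|Y|.
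\end{equation}
At an equilibrium of $F$, with $w=0$, these inequalities force $Y=0$.

Let $J$ be the $N\times N$ upper shift matrix and let $\mathbf e_1,\mathbf e_N$ be the first and last unit vectors. Choose $b$ so that $A=J-b\mathbf e_1^T$ is Hurwitz, and let $A^TP+PA=-I$. For $\theta\ge1$ put $Z_j=\theta^{-j}Y_j$, $0\le j<N$. Then
\[
\dot Z=\theta AZ+\theta bY_0+\theta^{1-N}Y_N\mathbf e_N+\epsilon,\qquad|\epsilon|\le C(\sqrt S+|w|).
\]
By \eqref{chain}, $|\theta^{1-N}Y_N|\le C|Z|$ with $C$ independent of $\theta$. Hence
\[
\frac{d}{dt}Z^TPZ\le-(\theta-C_1)|Z|^2+C_\theta|Z|(\sqrt S+|w|),
\]
where $C_1$ is independent of $\theta$. For $\theta=C_1+2$ the right side is at most $-|Z|^2+C(S+|w|^2)$. Finally, \eqref{chain} gives $|L_Fa|^2\le C(|Z|^2+S)$, so a positive multiple of $Z^TPZ$ satisfies \eqref{U}.
\end{proof}

\section{Main Results}

\subsection{Delay tolerance of dissipative controllers}
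Let $\mathcal I$ be the union of all bounded complete trajectories of $\dot\chi=F(\chi)$ that lie in $\{S=0\}$. By LaSalle's principle, it contains all limit points of the delay-free loop.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold. Let $V$ be a proper $C^1$ function such that $S=-L_FV\ge0$ and $L_GV$ is dissipated. Suppose that one of the following holds.
\begin{enumerate}
\item[(A)] $k=\kappa(\mu,h(x,\mu))$, where $\kappa$ and $\mu=\mu(\chi)$ are $C^1$, $h$ is analytic, and both $L_F\mu$ and $h(x,\mu)$ are dissipated.
\item[(B)] The controller is static, $V\in C^3$, and $k=-\gamma(L_gV)^T$ with a constant $\gamma>0$.
\end{enumerate}
Then for every $r>0$ there is $\bar d>0$ such that, for all delays bounded by $\bar d$, every solution with data of radius $r$ is bounded, satisfies $\int_0^\infty S\,dt<\infty$, and has all its limit points in $\mathcal I$.

If moreover $V$ has a unique minimizer $\chi^*$ and $\mathcal I=\{\chi^*\}$, the loop has exact IDTSC at $\chi^*$.
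\end{theorem}

\begin{proof}
The proof has three steps.

\textbf{Step 1 (The signals fed back are tame).}
In case (A), put $a=h(x,\mu)$ and $\bar u=\kappa(\mu,0)$. Both $k-\bar u$ and $L_F\bar u$ are dissipated. Take
\[
\Psi=(x,\mu,\bar u),\qquad X(x,\mu,\bar u)=(f(x)+g(x)\bar u,\,0,\,0).
\]
Then $X$ is analytic, and $L_F\Psi-X\circ\Psi=(g(k-\bar u),L_F\mu,L_F\bar u)$ is dissipated. Thus each component of $a$ is tame.

In case (B), put $a=(L_gV)^T$. The function $S=\gamma|a|^2-L_fV$ is $C^2$ and nonnegative. For $x$ in a compact set and $M$ large, Taylor's formula at $x-\nabla S(x)/M$ gives $0\le S-|\nabla S|^2/(2M)$. Hence $\nabla S$ is dissipated, and so is $\nabla L_fV=\gamma\nabla|a|^2-\nabla S$. Take
\[
\Psi=(x,\nabla V(x)),\qquad X(x,\lambda)=(f(x),\,-Df(x)^T\lambda).
\]
Since $\nabla^2V f=\nabla L_fV-Df^T\nabla V$, the difference
\[
L_F\Psi-X\circ\Psi=(gk,\ \nabla L_fV+\nabla^2V\,gk)
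\]
is dissipated. Also $a$ is the analytic function $g(x)^T\lambda$ evaluated at $\Psi$. Again its components are tame.

In both cases, on compact sets,
\begin{equation}\label{kdot}
|L_Fk|^2\le C(S+|L_Fa|^2).
\end{equation}

\textbf{Step 2 (An estimate for the delayed loop).}
Put $V_r=\max_{|\chi|\le r}V$ and $\Omega=\{V\le V_r+3\}$. Because $L_GV$ is dissipated, $\dot V\le-S/2+C|w|^2$ along \eqref{loop} in $\Omega$. Let $U$ be the sum of the functions given by Lemma~\ref{L2} for the components of $a$. Put $W=V+\varepsilon U$, with $\varepsilon>0$ so small that, on $\Omega$,
\[
V\le W\le V+1,\qquad \dot W\le-S/4-\varepsilon|L_Fa|^2+C|w|^2 .
\]
For $t>0$ one has $\dot u=L_Fk+(L_Gk)w$. By \eqref{kdot}, there are $c_0,C_0>0$ with
\begin{equation}\label{W}
\dot W\le-2c_0(S+|\dot u|^2)+C_0|w|^2 .
\end{equation}
Let $\omega=\sup_{-\bar d\le s<0}|u(s)-u(0)|$. For every delay signal,
\[
|w_l(t)|\le\omega\,\mathbf 1_{\{t<\bar d\}}+\int_{\max\{0,t-\bar d\}}^t|\dot u_l|\,ds .
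\]
The Cauchy--Schwarz inequality and Fubini's theorem give
\[
\int_0^t|w|^2\le2n_u\bar d\,\omega^2+2\bar d^{\,2}\int_0^t|\dot u|^2 .
\]
Here $\omega\le\omega_r:=r+\max_{|\chi|\le r}|k|$. Choose $\bar d$ so that $2C_0\bar d^{\,2}\le c_0$ and $2n_uC_0\bar d\,\omega_r^2\le1$. Integrating \eqref{W} yields, as long as the solution stays in $\Omega$,
\begin{equation}\label{main}
V(\chi(t))+c_0\int_0^t(S+|\dot u|^2)\le W(\chi(0))+2n_uC_0\bar d\,\omega^2\le V_r+2 .
\end{equation}
The solution therefore never leaves $\Omega$, and \eqref{main} holds for all $t\ge0$.

\textbf{Step 3 (Convergence and stability).}
For $t\ge\bar d$, $|w(t)|^2\le\bar d\int_{t-\bar d}^t|\dot u|^2\to0$. The function $S(\chi(t))$ is integrable and uniformly continuous, so it tends to zero. If $t_j\to\infty$, the translates $\chi(t_j+\cdot)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded complete solution of $\dot\chi=F(\chi)$ in $\{S=0\}$. Thus all limit points lie in $\mathcal I$.

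For the last assertion, $\chi^*$ is an equilibrium because $V$ cannot increase along $F$. Enlarge $r$ beyond $|\chi^*|+|k(\chi^*)|$ before choosing $\bar d$. Since $U(\chi^*)=0$, the middle term of \eqref{main} tends to $V(\chi^*)$ as the data tend to $(\chi^*,k(\chi^*))$. Stability follows because $V$ is proper and its minimizer is unique.
\end{proof}

\begin{corollary}\label{C1}
Let Assumption~\ref{A1} hold, let $V$ be proper and positive definite, and let $u=k(x)$ make the origin globally asymptotically stable without delay. The same feedback has exact IDTSC in each of the following cases.
\begin{enumerate}
\item \emph{Damping control:} $V\in C^3$, $L_fV\le0$ and $k=-\gamma(L_gV)^T$ with $\gamma>0$.
\item \emph{Optimal control for the cost $\int(\ell(x)+|u|^2)dt$, $\ell\ge0$:} $V\in C^3$ solves $\ell+L_fV-\frac14|L_gV|^2=0$ and $k=-\frac12(L_gV)^T$.
\item \emph{Finite $L^2$ gain from actuator error to command:} $k$ is analytic, $V\in C^1$, and $L_FV+\varepsilon|L_gV|^2+|k|^2\le0$ for some $\varepsilon>0$.
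\end{enumerate}
\end{corollary}

\begin{proof}
In each case $S\ge c|L_gV|^2$ for some $c>0$. The first two cases are of type (B). The third is of type (A), with $h=k$ and no $\mu$. A globally asymptotically stable system has no bounded complete trajectory other than its equilibrium, so $\mathcal I=\{0\}$.
\end{proof}

\begin{remark}
If $F$ itself is dissipated, one may take $\mu=\chi$ and omit $h$ in (A), and analyticity is not used. This covers the exponential case, in which a converse Lyapunov function has $S\ge c|\chi-\chi^*|^2$ and $|\nabla V|\le C|\chi-\chi^*|$ on compact sets. Analyticity enters when the state can move fast while little energy is lost.
\end{remark}

\subsection{Design of delay-tolerant controllers}
The next result assumes only a property of the plant. The controllers that it provides depend neither on the delays nor on the initial radius.

\begin{theorem}\label{T2}
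Let Assumption~\ref{A1} hold and let $f(0)=0$.
\begin{enumerate}
\item[(i)] If the plant has an energy certificate of order $2$, some static $C^2$ feedback gives exact IDTSC at the origin.
\item[(ii)] Let $V$ be proper, positive definite and locally semiconcave on $\R^{n_x}$. Suppose that for all $x(0)\ne0$ and $T>0$ some input in $L^2(0,T)$ gives a delay-free solution with $V(x(T))+\|u\|^2<V(x(0))$. Then some sampled-data controller gives exact IDTSC at the origin, with $u^*=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), condition (E1) gives $L_fV\le|L_gV||u|-c|u|^2\le|L_gV|^2/(4c)$ on compact sets. Hence $L_fV\le M(V)|L_gV|^2$ for a nondecreasing function $M\ge0$. Choose a smooth $\rho$ with $\rho(0)=0$ and $\rho'\ge2M+1$. Put $\tilde V=\rho(V)$ and $k=-(L_g\tilde V)^T$. Then $S=-L_F\tilde V\ge\frac12|L_g\tilde V|^2$. Where $S=0$, the functions $k$, $L_gV$ and $L_fV$ vanish. So $\mathcal I=\{0\}$ by (E2), and Theorem~\ref{T1}(B) applies.

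Part (ii) takes three steps.

\textbf{Step 1 (The controller).}
For each integer $j\ge1$ choose $T_j\in(0,1]$ so small that, from any $x$ with $V(x)\le j$, all inputs in the ball
\[
B_j=\{u\in L^2(0,T_j):\|u\|\le\sqrt j+1\}
\]
keep the delay-free solution within distance $1$ of $x$. The plant is input-affine, so the map from $u\in B_j$ to the end point is weakly sequentially continuous. By the variational equations and Gronwall's inequality it is also $C^2$, with its first two derivatives bounded uniformly in these $x$.

Given $x$, take $j=\lfloor V(x)\rfloor+1$, and let $u_x$ minimize $\mathcal J_x(u)=V(x(T_j))+\|u\|^2$ over $B_j$. By hypothesis,
\[
\Delta(x):=V(x)-\mathcal J_x(u_x)\ge0,
\]
with strict inequality for $x\ne0$. In particular $\|u_x\|^2\le V(x)<j$. For fixed $j$, the function $V(x)-\min_{B_j}\mathcal J_x$ is lower semicontinuous on $\{V\le j\}$ and positive off the origin. Hence $\Delta$ has a positive lower bound on each compact set that omits the origin.

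At each sampling time the controller measures $x$, commands $u_x$ for a time $T_j$, and samples again.

\textbf{Step 2 (Optimal plans vary slowly relative to their size).}
Fix $r$, put $V_r=\max_{|x|\le r}V$, and let $x\in\Omega=\{V\le V_r+1\}$. Only finitely many $T_j$ occur. Let $\lambda(t)$ solve the adjoint equation
\[
\dot\lambda=-\Big(Df+\sum_l(u_x)_lDg_l\Big)^T\lambda
\]
along the planned trajectory, where $g_l$ is the $l$-th column of $g$ and $\lambda(T_j)$ is a supergradient of $V$ at the end point. Semiconcavity gives, for $\|w\|\le1$,
\[
\mathcal J_x(u_x+w)\le\mathcal J_x(u_x)+\int_0^{T_j}(g^T\lambda+2u_x)^Tw\,dt+C\|w\|^2 .
\]
Minimality forces the linear term to vanish. Therefore
\begin{equation}\label{second}
u_x=-\tfrac12g^T\lambda,\qquad \mathcal J_x(u_x+w)\le V(x)-\Delta(x)+C\|w\|^2 .
\end{equation}
After this substitution, the state and costate follow a fixed analytic vector field. They stay in a compact set independent of $x\in\Omega$, because $V$ is locally Lipschitz and $\|u_x\|$ is bounded. By Lemma~\ref{L1}, each component $\upsilon$ of $u_x$ satisfies $|\upsilon^{(N)}|\le C\sum_{i<N}|\upsilon^{(i)}|$, with $N$ and $C$ independent of $x$.

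Among functions satisfying this inequality on $[0,T_j]$, those of unit $C^{N-1}$ norm form a precompact subset of $C^{N-1}$. Their $L^2$ norms thus have a positive lower bound. By homogeneity,
\begin{equation}\label{bern}
\sup|u_x|+\sup|\dot u_x|\le C\|u_x\| .
\end{equation}

\textbf{Step 3 (Effect of the delays).}
Let $x^0,x^1,\dots$ be the sampled states. Put $b_i=\|u_{x^i}\|$, and let $b_{-1}$ be the supremum norm of the history. Take $\bar d$ below all relevant $T_j$, and suppose that $x^0,\dots,x^i\in\Omega$.

Let $w_i$ be the applied input minus the plan on interval $i$. By \eqref{bern}, $|w_i|\le C(b_i+b_{i-1})$ during the first $\bar d$ time units, and $|w_i|\le C\bar d\,b_i$ afterwards. Hence $\|w_i\|^2\le C\bar d(b_i^2+b_{i-1}^2)$, which is at most $1$ for small $\bar d$. Since $\|u_{x^i}+w_i\|^2\ge b_i^2/2-\|w_i\|^2$, \eqref{second} gives
\[
V(x^{i+1})\le V(x^i)-\Delta(x^i)-\tfrac12b_i^2+C_2\bar d(b_i^2+b_{i-1}^2).
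\]
Require also that $C_2\bar d\le\min\{1/4,r^{-2}\}$, and put $M_i=V(x^i)+C_2\bar d\,b_{i-1}^2$. Then
\[
M_{i+1}\le M_i-\Delta(x^i),\qquad M_0\le V_r+1 .
\]
By induction all samples lie in $\Omega$, and $\sum_i\Delta(x^i)<\infty$. Thus $x^i\to0$, and $b_i^2\le V(x^i)\to0$. Between samples, Gronwall's inequality and $f(0)=0$ give $|x(t)|\le C(|x^i|+b_i+b_{i-1})$. This proves convergence. The same bound and $b_i^2\le V(x^i)\le M_0$ prove stability.
\end{proof}

\subsection{Distributed nonconvex optimization}
Give node $i$ two controller states $\xi_i,\nu_i\in\R^m$, and let
\begin{equation}\label{alg}
\begin{aligned}
u_i&=\xi_i-y_i-v_i,\\
\dot\xi_i&=-\nabla\phi_i(\xi_i)-(\xi_i-y_i)-\alpha\sum_ja_{ij}(\xi_i-\xi_j)-\nu_i,\\
\dot\nu_i&=\beta\sum_ja_{ij}(\xi_i-\xi_j).
\end{aligned}
\end{equation}
The state $\nu$ is restricted to the invariant subspace $\sum_i\nu_i=0$, for instance by starting at $\nu=0$. The last two equations are the proportional-integral scheme of \cite{Kia}, attached to the node through a spring and a damper. As in \cite{Hong}, the analysis uses a corrected augmented Lagrangian. Put $\Lambda=1+L_\phi$.

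\begin{theorem}\label{T3}
Let Assumptions~\ref{A2} and \ref{A3} hold, and let $\alpha\ge16\Lambda/\lambda_2$ and $\beta=\Lambda\alpha$. For every $r>0$ there is $\bar d>0$ such that, for all delays bounded by $\bar d$, every solution of \eqref{nodes}, \eqref{alg} with data of radius $r$ is bounded. At each of its limit points, $x_i=\bar x_i(c)$ for all $i$, where $c$ is a critical point of $\Phi$.

If $\Phi$ has only one critical point $y^*$, the loop has exact IDTSC and $y_i(t)\to y^*$ for all $i$. This holds in particular if $\Phi$ has a unique minimizer and satisfies the Polyak--{\L}ojasiewicz condition $|\nabla\Phi|^2\ge2\mu_\Phi(\Phi-\min\Phi)$ with $\mu_\Phi>0$.
\end{theorem}

\begin{proof}
It suffices to verify the hypotheses of Theorem~\ref{T1} on the delay-free loop.

\textbf{Step 1 (Dissipation).}
Put $\psi(\xi,y)=\sum_i\phi_i(\xi_i)+\frac12|\xi-y|^2$ and $\eta=\nabla_\xi\psi$. Then $\dot\xi=-\eta-\alpha\Lap\xi-\nu$, and $Q=\nabla^2_\xi\psi$ has norm at most $\Lambda$. Let $\Pi$ be the orthogonal projection onto the range of $\Lap$, and let $e=\Pi(\eta+\nu)=-\Pi\dot\xi-\alpha\Lap\xi$. Define
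\begin{gather*}
H=\sum_iE_i+\psi+\tfrac\alpha2\xi^T\Lap\xi+\nu^T\xi,\qquad R=\tfrac12|e|^2+\tfrac\beta2\xi^T\Lap\xi,\\
V=H+R/(8\Lambda).
\end{gather*}
From $\dot E_i\le v_i^Tu_i$ and $\dot e=\Pi(Q\dot\xi-v)+\beta\Lap\xi$ one obtains
\[
\dot H\le-|v|^2-|\dot\xi|^2+\beta\xi^T\Lap\xi,\qquad
\dot R=e^T(Q\dot\xi-v)-\alpha\beta|\Lap\xi|^2 .
\]
The gains give $\beta\xi^T\Lap\xi\le\beta|\Lap\xi|^2/\lambda_2\le\alpha^2|\Lap\xi|^2/16$. By Young's inequality,
\begin{align}
\dot V&\le-|v|^2-|\dot\xi|^2-\tfrac{\alpha^2}{16}|\Lap\xi|^2+\tfrac18\big(|\dot\xi|+\alpha|\Lap\xi|\big)\big(|\dot\xi|+|v|\big)\notag\\
&\le-\tfrac12|v|^2-\tfrac12|\dot\xi|^2-\tfrac{\alpha^2}{32}|\Lap\xi|^2 .\label{net}
\end{align}
The function $V$ depends on $x$ only through the $E_i$ and $y_i$, so $L_GV=v^T$, which is dissipated. The command is $\mu-v$ with $\mu=\xi-y$. Here $L_F\mu=\dot\xi-v$ is dissipated, and $v$ is a dissipated analytic function of $x$. This is case (A).

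\textbf{Step 2 (Properness and limit points).}
Let $\bar\xi$ be the mean of the $\xi_i$, and let $\delta=\Pi\xi$. Taylor's formula and $\sum_i\nu_i=0$ give
\[
\psi(\xi,y)+\nu^T\xi\ge\psi(\xi-\delta,y)+e^T\delta-\tfrac\Lambda2|\delta|^2 .
\]
Moreover $e^T\delta\ge-|e|^2/(32\Lambda)-8\Lambda|\delta|^2$, and the Laplacian terms of $V$ add up to $\frac{9\alpha}{16}\xi^T\Lap\xi\ge9\Lambda|\delta|^2$. Therefore
\begin{equation}\label{lower}
V\ge\Phi(\bar\xi)+\sum_i\Big(E_i+\tfrac12|\bar\xi-y_i|^2\Big)+\frac{|e|^2}{32\Lambda}+\frac\Lambda2|\delta|^2 .
\end{equation}
A bound on $V$ thus bounds $\xi$, $y$, the $E_i$ and $e$, and hence $x$ and $\nu=e-\Pi\eta$. So $V$ is proper.

On a trajectory in $\mathcal I$, \eqref{net} shows that $y$ is constant and that all $\xi_i$ equal one constant $c$. The inputs $u_i=c-y_i$ are constant. By Assumption~\ref{A2}, they vanish and $x_i=\bar x_i(c)$. Then $\dot\xi=0$ gives $\nu_i=-\nabla\phi_i(c)$, and summation gives $\nabla\Phi(c)=0$.

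If $y^*$ is the only critical point, it is the unique minimizer of $\Phi$, and $\mathcal I$ is a single point. At that point $V=\Phi(y^*)$, and by \eqref{lower} it is the only minimizer of $V$. Theorem~\ref{T1} completes the proof.
\end{proof}

\subsection{Limits of delay tolerance}
A \emph{causal controller} is any deterministic rule that produces a locally bounded Borel command whose value at time $t$ depends only on the initial data, and on the state and the delay signal up to time $t$. It may be discontinuous, time-varying and infinite-dimensional.

\begin{theorem}\label{T4}
\leavevmode
\begin{enumerate}
\item[(i)] For every $p>2$ there is a polynomial single-input plant on $\R^3$ that has a polynomial globally asymptotically stabilizing feedback, a polynomial energy certificate of order $p$, and the following property. Let $\bar d,\varepsilon>0$, a causal controller, a history, and an initial state outside a certain line be given. Then for some $C^\infty$ delay with $0\le d\le\bar d$ and $|\dot d|\le\varepsilon$, the solution fails to converge to the origin.
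\item[(ii)] There is a $C^\infty$ single-input plant on $\R^2$ that has an energy certificate of order $2$, a globally asymptotically stabilizing damping feedback, and the following property. For every $\bar d>0$ there is a delay bounded by $\bar d$ under which no command makes a nonzero state converge to the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) takes three steps, and part (ii) is proved in a fourth.

\textbf{Step 1 (The polynomial plant).}
Fix an integer $K\ge1$ with $2+4/K\le p$. For $(\zeta,s)\in\mathbb C\times\R$, put $e=s-\operatorname{Re}\zeta^K$ and
\begin{equation}\label{ce}
\dot\zeta=\mathrm i\zeta+\big(e^2-|\zeta|^{2K+2}\big)\zeta,\qquad\dot s=u^d .
\end{equation}
Without delay, the polynomial feedback
\[
k=K\operatorname{Re}\big[(\mathrm i+e^2-|\zeta|^{2K+2})\zeta^K\big]-(1+|\zeta|^2)e
\]
gives $\dot e=-(1+|\zeta|^2)e$. The proper function $V=\frac12(|\zeta|^2+e^2)$ then satisfies $\dot V=-|\zeta|^{2K+4}-e^2$. This proves global asymptotic stability and (E2). On compact sets $|k|\le C(|\zeta|^K+|e|)$, so $|k|^p\le-C\dot V$, which is (E1).

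\textbf{Step 2 (Choice of the delay).}
Let $T=\bar d/2$. Fix a nonzero $B\in C_c^\infty((0,T))$ with $0\le B\le\min\{T,1/K\}$ and $|B'|\le\min\{\varepsilon,1/2\}$. Then $\tau(t)=t-B(t)$ is a diffeomorphism of $[0,T]$. On the window $[jT,(j+1)T]$ the delay will be
\[
d(jT+t)=T+\sigma_jB(t),\qquad\sigma_j\in\{0,1\}.
\]
Every choice of the $\sigma_j$ gives an admissible smooth delay. The commands applied in window $j$ were issued by time $jT$, so they do not depend on $\sigma_j$.

Let $s^0,s^1:[0,T]\to\R$ be the two possible paths of $s$ in this window. They start at the same value, and $\dot s^1=\dot s^0\circ\tau$. Differentiation shows that $s^1=\mathcal Ts^0$, where
\[
(\mathcal Ts)(t)=\frac{s(\tau(t))}{\tau'(t)}+\int_0^t s(\tau(t'))\frac{\tau''(t')}{\tau'(t')^2}\,dt' .
\]
The operator $\mathcal T$ is bounded on $L^2(0,T)$. Denote its norm by $M$.

Put $c_\theta(t)=\cos(Kt+\theta)$. If $\mathcal Tc_\theta=c_\theta$, then $\sin(K\tau(t)+\theta)=\sin(Kt+\theta)$ for all $t$. On an interval where $B>0$ this forces $K(\tau(t)+t)+2\theta\in\pi+2\pi\mathbb Z$, which is impossible because $\tau(t)+t$ is strictly increasing. Hence
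\[
\gamma_0:=\frac{\min_\theta\|\mathcal Tc_\theta-c_\theta\|}{1+M}>0 .
\]
Let $\zeta(0)\ne0$. Then $\zeta$ never vanishes while the solution exists. Put $\varrho_j=|\zeta(jT)|$ and $\theta_j=K\arg\zeta(jT)$. By the triangle inequality, at least one $\sigma\in\{0,1\}$ satisfies
\begin{equation}\label{miss}
\|s^\sigma-\varrho_j^Kc_{\theta_j}\|\ge\gamma_0\varrho_j^K .
\end{equation}
Choose it as $\sigma_j$. If the solution escapes in finite time, there is nothing more to prove.

\textbf{Step 3 (Convergence is impossible).}
Suppose that $(\zeta,s)\to0$. By \eqref{ce}, $\arg\zeta$ grows at unit rate and
\[
\frac d{dt}\log|\zeta|=e^2-|\zeta|^{2K+2}\to0 .
\]
Thus $\operatorname{Re}\zeta^K=\varrho_j^K(c_{\theta_j}+o(1))$ uniformly on window $j$. For large $j$, \eqref{miss} gives $\|e\|^2\ge\gamma_0^2\varrho_j^{2K}/2$ on that window, and so
\[
\log\varrho_{j+1}-\log\varrho_j\ge\tfrac12\gamma_0^2\varrho_j^{2K}-2T\varrho_j^{2K+2}>0 .
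\]
This contradicts $\varrho_j\to0$ and proves (i).

\textbf{Step 4 (The smooth plant).}
Let $\varphi:\R\to[0,1]$ be smooth, zero on $(-\infty,1]$, positive on $(1,\infty)$ and equal to $1$ on $[2,\infty)$. For $\zeta\in\mathbb C$ put
\[
b(\zeta)=\sum_{j\ge1}\epsilon_j\,\varphi(2^j|\zeta|)\sin(2^j\arg\zeta),
\]
with $\epsilon_j>0$ so small that the $j$-th term has $C^j$ norm at most $2^{-j}$. Then $b$ is smooth and bounded. It does not vanish identically on any circle around the origin, since it has a nonzero Fourier coefficient there. Consider
\[
\dot\zeta=\mathrm i\zeta+b(\zeta)\,\zeta\,u^d,\qquad V=\tfrac12|\zeta|^2 .
\]
Here $L_fV=0$ and $L_gV=b|\zeta|^2$. So (E1) holds with $u=0$, and (E2) holds as well. By LaSalle's principle, $u=-L_gV$ is globally asymptotically stabilizing.

Choose an integer $N\ge1$ with $T:=2\pi/2^N\le\bar d$, and let $d(t)=t-T\lfloor t/T\rfloor$. The applied input is then constant on each window $[iT,(i+1)T)$. Suppose that $\zeta(0)\ne0$ and $\zeta(t)\to0$. Eventually $0<|\zeta|\le2^{-N}$, where $b$ coincides with the sum $b_N$ of its terms with $j>N$. On a late window with input $u$, the function $\ell=\log|\zeta|$ of the angle $\theta$ solves
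\[
\frac{d\ell}{d\theta}=u\,b_N\big(\exp(\ell+\mathrm i\theta)\big).
\]
The right side is smooth and bounded, and it is odd and $T$-periodic in $\theta$. By uniqueness, every solution of this equation is even. It therefore takes equal values at $\pm T/2$ and is $T$-periodic. Hence $|\zeta|$ has the same positive value at both ends of every late window, a contradiction.
\end{proof}

\begin{remark}
The two constructions are nonlinear relatives of intersample ripple \cite{FE} and of pathological sampling \cite{KHN}. Part (i) shows that, for general polynomial plants under time-varying delays, the gap between practical and exact convergence cannot be closed by a better analysis or a better controller.
\end{remark}

\begin{remark}
The hypotheses of Theorems~\ref{T1} and \ref{T2} are sufficient, and no necessity is claimed for an individual plant. The bound $\bar d$ involves the constants of Lemma~\ref{L1}, for which no general estimate is given, and in Theorem~\ref{T3} it may depend on the network. The discontinuous law of \cite{Xu} is not covered by Theorem~\ref{T1}.
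\end{remark}

\section{Examples}

\begin{example}[A network with undamped internal modes]
Let each node be a cart with position $y$ that carries a bead on a parabolic wire. The cart moves along the axis of the parabola, and a spring acts on the transverse coordinate $s$ of the bead. The energy is
\[
E=\tfrac12\big(\dot y^2+(\dot y+s\dot s)^2+\dot s^2+s^2\big),
\]
and the equations of motion are
\[
2\ddot y+s\ddot s+\dot s^2=u^d,\qquad\ddot s+s(\ddot y+s\ddot s+\dot s^2)+s=0 .
\]
The mass matrix has determinant $2+s^2$, so the node is analytic, and $\dot E=\dot y\,u^d$. Parts (a) and (b) of Assumption~\ref{A2} follow. If $y$ and $u$ are constant, then $\frac{d^2}{dt^2}(s^2/2)=u$. On a bounded complete motion this forces $u=0$ and a constant $s$, and the second equation gives $s=0$. This is part (c).

The linearization at rest contains the uncontrollable oscillator $\ddot s+s=0$. No smooth feedback is locally exponentially stabilizing, so the theorem of \cite{WangLin} does not apply. Nevertheless, for costs as in the second part of Theorem~\ref{T3}, algorithm \eqref{alg} brings all carts to the optimizer and all beads to rest under small time-varying delays.
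\end{example}

\begin{example}[A plant with no continuous static stabilizer]
Consider the nonholonomic integrator \cite{Brockett},
\[
\dot x_1=u_1^d,\qquad \dot x_2=u_2^d,\qquad \dot x_3=x_1u_2^d-x_2u_1^d .
\]
Put $\varrho=|(x_1,x_2)|$, $b=x_3^2/(1+x_3^2)$ and $V=|x|^2-\varrho b$. Then $V\ge\frac34|x|^2$. It is locally semiconcave, being the minimum over $\theta$ of the smooth functions $|x|^2-(x_1\cos\theta+x_2\sin\theta)b$.

If $2\varrho\ne b$, a radial input lowers $V$ to first order. If $2\varrho=b$ and $x\ne0$, a tangential input does so, because $\varrho>0$ and $\partial V/\partial x_3=2x_3-x_3^3/(1+x_3^2)^3\ne0$. A constant input of small size $\varepsilon$ thus lowers $V$ by an amount of order $\varepsilon$, while its energy is of order $\varepsilon^2$. Theorem~\ref{T2}(ii) applies.
\end{example}

\section{Conclusion}
For analytic input-affine plants, exact semiglobal tolerance of time-varying input delays has been derived from dissipation inequalities, without exponential stability. The result gives a delay margin to damping laws and optimal regulators with proper $C^3$ storage or value functions. It also yields exact distributed nonconvex optimization over underactuated nodes of mechanical type when the total cost is proper with a single critical point and the local Hessians are bounded. Two counterexamples show that the order of the energy certificate cannot exceed $2$ and that smoothness cannot replace analyticity. Explicit delay bounds for polynomial plants, and bounds that are uniform in the size of the network, remain to be found.

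\end{document}
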